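\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Exact worst-case tails]{Exact worst-case tails of empirical Wasserstein distances and Hilbert space means, for large samples and lattice thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
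Let $\hat\P_N$ be the empirical measure of $N$ independent observations from a law $\P$ on $[0,1]$. We determine the largest possible probability that the $1$-Wasserstein distance between $\hat\P_N$ and $\P$ is at least $t$, for all large $N$ and all multiples $t$ of $1/(2N)$ between $0.62/\sqrt N$ and $0.99$. It equals a binomial probability, with no error term and no constant factor. We obtain this from an exact form of Hoeffding's inequality for i.i.d.\ vectors in a Hilbert ball of diameter one, valid in the same range, for which we also find the optimal lower threshold.

We then treat the $p$-Wasserstein cost on a polytope of diameter one in $\R^d$ with a strictly convex norm, where $p>1$ and $p\ne d/2$. The same identity holds for all multiples of $1/(2N)$ between $C/\sqrt N$ and $0.99$, for some $C$, if and only if $p>d/2$ and the diameters of the polytope satisfy an inequality of Thales type. This covers the quadratic cost on the square and on the three-dimensional cube.
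\end{abstract}

\maketitle

\section{Notation and main results}\label{sec:main}

A confidence ball around the empirical measure is distribution-free only if its radius is calibrated against the worst sampling law. In this paper we find the worst-case coverage exactly, at finite (large) sample sizes and for a wide range of radii. We show that it is attained only by laws with two atoms.

Let $K$ be a compact subset of $(\R^d,\|\cdot\|)$ and let $\mathfrak P(K)$ be the set of probability measures on $K$. For $p\ge1$ put
\[
\W_p^p(\P,\tilde\P):=\min_{\pi}\int\|y-y'\|^p\,\pi(dy,dy'),
\]
the minimum being over couplings of $\P$ and $\tilde\P$. We write $\hat\P_N$ for the empirical measure of $N$ independent observations from $\P$, and $\P^\otimes$ for the law of the observations. Other probabilities are denoted by $\Pr$, and $\Phi$ is the standard normal distribution function. We always scale $K$ to have diameter one, and we call a pair $(x_0,x_1)\in K^2$ with $\|x_0-x_1\|=1$ a \emph{diameter}. If $\P=(1-q)\delta_{x_0}+q\delta_{x_1}$ for such a pair, then $\W_p^p(\hat\P_N,\P)=|T_q/N-q|$ with $T_q\sim\mathrm{Bin}(N,q)$. Hence
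\begin{equation}\label{eq:problem}
\sup_{\P\in\mathfrak P(K)}\P^\otimes\big(\W_p^p(\hat\P_N,\P)\ge t\big)
\end{equation}
is at least
\[
M_N(t):=\max_{0\le q\le1}\Pr\big(|T_q/N-q|\ge t\big).
\]

Upper bounds for \eqref{eq:problem} have been studied extensively. For $p>d/2$, Fournier and Guillin \cite{FG}, building on \cite{DSS}, prove a bound $C\exp(-cNt^2)$. See Fournier \cite{F} for explicit bounds on the mean, and \cite{DFM} for general metric spaces. On $[0,1]$, Massart's inequality \cite{Mas} gives $2\exp(-2Nt^2)$. Cohen, Tegn\'er and Wiesel \cite{CTW} asked for the laws that maximise the quantiles of $\W_1(\hat\P_N,\P)$. On $[0,1]$ they arrive at the radius $\Phi^{-1}(\frac{1+\alpha}2)/(2\sqrt N)$ of the fair coin, in the limit where first $N\to\infty$ and then the level $\alpha\uparrow1$. They conjecture that in $\R^d$ the maximisers approach a two-point law on a diameter as $\alpha\uparrow1$, and they expect similar results for $p>1$.

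On $[0,1]$ the problem is part of an older one, which is to find the optimal form of Hoeffding's inequality \cite{H} for vectors. For real variables, Talagrand \cite{T} recovered the missing polynomial factor, and Bentkus \cite{Ben} proved domination by binomial tails up to a constant factor. Exact bounds for symmetric real variables are in \cite{DJS}. In Hilbert space, Pinelis proved exponential bounds \cite{P2} and, for Rademacher sums, domination by the normal tail up to a constant factor \cite{P1}; see also \cite{JS}. The Gaussian version of the problem was solved by Sz\'ekely and Bakirov \cite{SB}. Their result involves the unique positive root $z_*=1.2395\ldots$ of
\[
2-2\Phi(z)=e^{-z^2}.
\]

Our first result has no constant factor and no error term.

\begin{Theorem}\label{thm:hilbert}
For every $\epsilon>0$ there is $N_0$ such that the following holds whenever
\[
N\ge N_0,\qquad 2Nt\in\N,\qquad \frac{z_*+\epsilon}{2\sqrt N}\le t\le1-\epsilon .
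\]
\begin{enumerate}[(i)]
\item If $X_1,\dots,X_N$ are i.i.d.\ in a real separable Hilbert space and $\|X_1\|\le1/2$, then
\[
\Pr\Big(\Big\|\frac1N\sum_{i=1}^NX_i-\E X_1\Big\|\ge t\Big)\le M_N(t).
\]
Equality is attained, and only by laws carried by two antipodal points of norm $1/2$.
\item If $K=[0,1]$ and $p\ge1$, then \eqref{eq:problem} equals $M_N(t)$, and every maximiser is carried by $\{0,1\}$.
\end{enumerate}
In (i), the constant $z_*$ cannot be replaced by a smaller one.
\end{Theorem}

In higher dimension the answer depends on the following condition:
\begin{equation}\label{eq:thales}
\|y-x_0\|^p+\|y-x_1\|^p\le1\qquad\text{for every diameter $(x_0,x_1)$ and every $y\in K$.}
\end{equation}
For $p=2$ and the Euclidean norm, it says that $K$ lies in the Thales ball of each of its diameters.

\begin{Theorem}\label{thm:polytope}
Let $K\subset\R^d$ be a convex polytope with non-empty interior and diameter one in some norm, and let $p\ge1$.
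\begin{enumerate}[(i)]
\item Assume that $p>\max(1,d/2)$ and that \eqref{eq:thales} holds, with equality for only finitely many $y$ for each diameter. For every $\epsilon>0$ there is a constant $C$, depending also on $K$, the norm and $p$, such that
\[
\sup_{\P\in\mathfrak P(K)}\P^\otimes\big(\W_p^p(\hat\P_N,\P)\ge t\big)=M_N(t)
\]
whenever $2Nt\in\N$ and $C/\sqrt N\le t\le1-\epsilon$. Every maximiser is carried by a diameter.
\item Assume that $p<d/2$ or that \eqref{eq:thales} fails. If $z>0$ is fixed and $t\sim z/(2\sqrt N)$, then the difference between \eqref{eq:problem} and $M_N(t)$ has a positive lower limit as $N\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{Rem}
If the norm is strictly convex and $p>1$, then the left side of \eqref{eq:thales} is strictly convex in $y$. The finiteness assumption in (i) then follows from \eqref{eq:thales}, so the theorem is a dichotomy for $p\ne d/2$.

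For Euclidean cubes of dimension $d\ge2$, condition \eqref{eq:thales} holds exactly when $p\ge2$. So (i) applies to $\W_2$ in dimensions two and three. It also applies, for every $p>1$, to the square with the $\ell_1$-norm, which is the space used in the experiments of \cite{CTW}. At $p=1$ the conclusion fails on the square, since the uniform law has distance of order $\sqrt{\log N/N}$ \cite{AKT}.
\end{Rem}

\begin{Rem}
The condition $2Nt\in\N$ cannot be dropped, even on $[0,1]$; see Example \ref{ex:lattice}. The numbers $N_0$ and $C$ come from compactness arguments, and we do not give values for them.
\end{Rem}

A normal approximation cannot prove such identities, because competing laws come arbitrarily close to the extremal ones. In Section \ref{sec:local} we therefore compare laws near a two-point law directly with a binomial law, making every error proportional to the size of the perturbation. Section \ref{sec:hilbert} shows that no other laws compete and proves Theorem \ref{thm:hilbert}. In Section \ref{sec:polytope} we dominate the transport cost by a Hilbert norm adapted to a diameter and prove Theorem \ref{thm:polytope}. Confidence regions and open questions are discussed in Section \ref{sec:applications}.

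\section{Binomial comparison for measures close to a two-point law}\label{sec:local}

Both theorems are proved by contradiction along a sequence. Accordingly, $N$, $t$ and all laws depend on a suppressed index, along which
\begin{equation}\label{eq:regime}
N\to\infty,\qquad x:=Nt\in\tfrac12\N,\qquad t\to\tau\in[0,1),\qquad 2\sqrt N\,t\to z\in(1,\infty].
\end{equation}
Estimates are meant for all large indices, and $c,C$ denote positive constants independent of the index. We write $M=M_N(t)$, and $\Rightarrow$ denotes convergence in law.

Let $H(r|q)$ be the relative entropy of $\mathrm{Ber}(r)$ with respect to $\mathrm{Ber}(q)$, with $H(r|q)=\infty$ for $r\notin[0,1]$. Put $I(\tau)=\min_qH(q+\tau|q)$. We call $\bar q$ \emph{critical} if either $\tau=0$ and $\bar q=1/2$, or $\tau>0$ and $\bar q$ attains $I(\tau)$.

Let $\tau>0$. The function $q\mapsto H(q+\tau|q)$ is infinite at $0$ and has derivative $+\infty$ at $1-\tau$. A critical $\bar q$ therefore lies in $(0,1-\tau)$ and is a stationary point:
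\begin{equation}\label{eq:stationary}
\log\frac{(\bar q+\tau)(1-\bar q)}{\bar q(1-\bar q-\tau)}=\frac{\tau}{\bar q(1-\bar q)}.
\end{equation}
The left side is the integral of $1/(r(1-r))$ over $[\bar q,\bar q+\tau]$, so $\bar q<1/2$. Since $\partial_r^2H(r|q)=1/(r(1-r))$, this implies
\begin{equation}\label{eq:lowerrate}
H(\bar q-\tau|\bar q)>I(\tau)\qquad(\tau>0).
\end{equation}

The central limit theorem and the moderate and large deviation theorems for the binomial law give
\begin{equation}\label{eq:M}
\begin{cases}
M\to2-2\Phi(z)&\text{if }z<\infty,\\
\log M\ge-(2+o(1))Nt^2&\text{if }z=\infty,\ \tau=0,\\
\log M\ge-(I(\tau)+o(1))N&\text{if }\tau>0.
\end{cases}
\end{equation}
In all cases $M\ge\exp(-CNt^2)$.

\begin{Prop}\label{prop:local}
Assume \eqref{eq:regime}. Let $(B_i,Y_i,\Xi_i)$ be i.i.d.\ copies of $(B,Y,\Xi)$, where $B\in\{0,1\}$, $Y\in[0,1]$ and $\Xi$ takes values in a separable Hilbert space. Put $a=|Y-B|$, $h=\E a$ and $q=\E B$. Suppose that
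\begin{enumerate}[(a)]
\item $a\le2/3$, $h>0$, $h\to0$, and $q$ converges to a critical $\bar q$;
\item $\|\Xi\|^2\le\kappa Y(1-Y)$ for a constant $\kappa<z^2$;
\item $\Delta:=\E[\Xi|B=1]-\E[\Xi|B=0]$ satisfies $\|\Delta\|^2=o(h)$.
\end{enumerate}
Then, for all large indices, the event
\[
\mathcal E=\Big\{\Big|\sum_{i=1}^N(Y_i-\E Y)\Big|^2+\Big\|\sum_{i=1}^N(\Xi_i-\E\Xi)\Big\|^2\ge x^2\Big\}
\]
has probability strictly less than $M$.
\end{Prop}

There is no lower bound on $h$ in terms of $N$, so we need a tail estimate that is proportional to $h$.

\begin{Lem}\label{lem:tail}
There is a universal constant $C$ with the following property. Let $A\ge1$. Let $S_k$ be the partial sums of i.i.d.\ centred vectors $U_i$ in a separable Hilbert space, with $\|U_i\|\le1$ and $\E\|U_i\|^2\le h\le(16Ae^{2A})^{-1}$. Then
\[
\Pr\Big(\max_{k\le N}\|S_k\|\ge r\Big)\le C\,\frac{Nh}{r^2}\,e^{-Ar^2/N}\qquad(r\ge8).
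\]
\end{Lem}

\begin{proof}
We may assume $r\le N$. Put $s=2Ar/N$, $w=sr$ and $v=Nhs^2e^s$. The inequality of Pinelis and Sakhanenko \cite{PS} (see also \cite[Section 3]{P2}) states that
\[
\E\cosh(s\|S_N\|)\le\big(\E[e^{s\|U_1\|}-s\|U_1\|]\big)^N ,
\]
and the right side is at most $e^v$. We have $s\le2A$, hence $v=2Ahe^sw\le w/8$. Also $s\le w/8$. Doob's inequality for the submartingale $\cosh(s\|S_k\|)-1$ bounds the probability by
\[
\frac{ve^v}{\cosh w-1}\le\frac{Nh}{r^2}\,\frac{w^2e^{w/4}}{\cosh w-1}\le C\,\frac{Nh}{r^2}\,e^{-w/2}.\qedhere
\]
\end{proof}

The next lemma measures how far a perturbation moves a sum off the integers.

\begin{Lem}\label{lem:round}
Let $\eta$ be a finite sum of independent centred variables, each with values in an interval of length $2/3$. Let $V=\Var\eta$ and $|\theta|\le1/2$. Then
\[
\E\dist(\theta-\eta,\Z)\ge c\big(|\theta|+\min(V,1)\big)
\]
for a universal $c>0$.
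\end{Lem}

\begin{proof}
Put $\varphi=\E e^{2\pi i(\theta-\eta)}$, so that $|1-\varphi|\le2\pi\E\dist(\theta-\eta,\Z)$. Since $\cos2\pi s\le1-cs^2$ for $|s|\le2/3$, symmetrising each summand gives $|\varphi|^2\le e^{-cV}$. Thus $|1-\varphi|\ge c\min(V,1)$. We also have
\[
|1-\varphi|\ge|1-e^{2\pi i\theta}|-|1-\E e^{-2\pi i\eta}|\ge4|\theta|-2\pi^2V.
\]
The first bound suffices if $V\ge1$. A convex combination of the two suffices if $V<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Write $b_q(k)=\Pr(T_q=k)$ and $G_q(k)=\Pr(T_q\ge k)$. Define $j\in\Z$, $\theta\in[-\frac12,\frac12)$, $q'$ and $\delta$ by
\[
Nq+x=j+\theta,\qquad q'=q-\theta/N,\qquad\delta=h+t|\theta|.
\]
Both $Nq'+x=j$ and $Nq'-x=j-2x$ are integers, and
\begin{equation}\label{eq:coin}
G_{q'}(j)+\Pr(T_{q'}\le j-2x)\le M.
\end{equation}
We compare $\Pr(\mathcal E)$ with the left side. Fix a small $\epsilon>0$. Constants $C$ do not depend on $\epsilon$, while $C_\epsilon$ and the rates in $o(\cdot)$ may do so.

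\emph{Step 1: conditioning on the labels.} For $l=0,1$ let $\E_l$ denote expectation given $B=l$, and put $h_l=\E_la$. Take two independent i.i.d.\ sequences $(a_i^l,\Xi_i^l)_{i\ge1}$ with the corresponding conditional laws, and an independent $T\sim\mathrm{Bin}(N,q)$. For $0\le k\le N$ put $u_k=k-Nq$ and
\begin{align*}
\Lambda_k&=\sum_{i\le N-k}a_i^0-\sum_{i\le k}a_i^1-N\big((1-q)h_0-qh_1\big),\\
\zeta_k&=\sum_{i\le N-k}(\Xi_i^0-\E_0\Xi)+\sum_{i\le k}(\Xi_i^1-\E_1\Xi).
\end{align*}
Let $L_k=u_k+\Lambda_k$ and $R_k=\|u_k\Delta+\zeta_k\|$. We may then take $\mathcal E=\{L_T^2+R_T^2\ge x^2\}$. Note that $\Lambda_k$ is non-increasing in $k$ and that $\E\Lambda_k=-u_k(h_0+h_1)$.

Let $Z$ be the maximum over $k$ of the norm of $(\Lambda_k-\E\Lambda_k,\zeta_k)$. By (c), the vector $(1-h_0-h_1,\Delta)$ has norm at most one. Therefore
\begin{equation}\label{eq:triangle}
(L_k^2+R_k^2)^{1/2}\le|u_k|+Z.
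\end{equation}
Since $Y(1-Y)=a(1-a)$, the centred summands above are bounded and have second moments at most $Ch$. Doob's inequality gives $\E Z^2\le CNh$. Lemma \ref{lem:tail} gives, for each fixed $A$ and all large indices,
\[
\Pr(Z\ge r)\le CNhr^{-2}e^{-Ar^2/N}\qquad(r\ge C),
\]
with $C$ independent of $A$. Let $\mathcal G=\{Z<\epsilon x\}$. Recall that $x^2\ge N/4$ and $M\ge e^{-Cx^2/N}$. As $A$ is arbitrary, we get
\begin{equation}\label{eq:Z}
\Pr(\mathcal G^c)=o(hM),\qquad\E[Z^2;\mathcal G^c]=o(Nh),\qquad\E e^{AZ^2/N}=1+O(h),
\end{equation}
the last for every fixed $A$.

\emph{Step 2: a random threshold.} Let $J$ be the set of $k$ with $(1-\epsilon)x\le u_k\le(1+2\epsilon)x$, and let $k_1=\min J$. For small $\epsilon$ we have $J\subset\{0,\dots,N\}$. Put
\[
\varrho=\frac{1+\epsilon}{2x}\max_{k\in J}R_k^2,\qquad m=-\E\Lambda_{k_1},\qquad\eta=\Lambda_{k_1}+m,\qquad\xi=\Lambda_{k_1}+\varrho .
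\]
Then $m\ge0$, $m+\E\varrho\le Cxh$ and $V:=\Var\eta\le CNh$. On $\mathcal G$ we have $R_k\le2\epsilon x$ for $k\in J$, so that $\varrho\le3\epsilon^2x$ and $|\xi|\le2\epsilon x$.

We claim that $u_T+\xi\ge x$ on $\mathcal E\cap\mathcal G\cap\{u_T\ge0\}$. By \eqref{eq:triangle}, $T\ge k_1$ on this event. If $u_T>(1+2\epsilon)x$, the claim is clear. Otherwise $T\in J$ and $L_T>0$, and the monotonicity of $\Lambda$ gives
\[
u_T+\Lambda_{k_1}\ge L_T\ge(x^2-R_T^2)^{1/2}\ge x-\varrho .
\]
This proves the claim. Write
\[
D=\lceil\theta-\xi\rceil=\theta-\xi+\omega,\qquad0\le\omega<1.
\]
Since $T$ is independent of $\xi$ and $\mathcal G$,
\[
P_+:=\Pr(\mathcal E\cap\mathcal G\cap\{u_T\ge0\})\le\E[G_q(j+D);\mathcal G].
\]
Moreover $\omega\ge\dist(\theta-\eta,\Z)-m-\varrho$, so Lemma \ref{lem:round} gives
\begin{equation}\label{eq:omega}
\E\omega\ge c\big(|\theta|+\min(V,1)\big)-Cxh.
\end{equation}
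In the next two steps we show that, for small $\epsilon$,
\begin{equation}\label{eq:upper}
P_+\le(1-c\delta)\,G_{q'}(j).
\end{equation}
We use the identities
\begin{equation}\label{eq:binom}
\frac{b_q(k+1)}{b_q(k)}=1-\frac{u_k+1-q}{(k+1)(1-q)},\qquad\frac{\partial}{\partial q}G_q(k)=\frac kq\,b_q(k).
\end{equation}

\emph{Step 3: the case $z<\infty$.} Here $q\to1/2$ and $4x^2/N\to z^2$. By \eqref{eq:binom}, the second difference $b_q(k-1)-b_q(k)$ of $G_q$ is at most $(1+C\epsilon)4t\,b_q(j)$ for $|k-j|\le3\epsilon x$. Hence, on $\mathcal G$,
\begin{equation}\label{eq:taylor}
G_q(j+D)\le G_q(j)+b_q(j)\big(-D+(1+C\epsilon)2tD(D-1)\big).
\end{equation}
Also by \eqref{eq:binom}, $G_q(j)=G_{q'}(j)+(1+o(1))\theta b_q(j)$.

We first treat the linear term. On $\mathcal G^c$ we have $D\le3Z$, so \eqref{eq:Z} gives
\[
-\E[D;\mathcal G]\le-\theta+\E\xi-\E\omega+o(xh).
\]
By (b), $\E\|\zeta_{k_1}\|^2\le(1+o(1))\kappa N\E[a(1-a)]$. By Doob's inequality,
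\[
\E\max_{k\in J}\|\zeta_k-\zeta_{k_1}\|^2\le Cxh=o(Nh).
\]
Together with (c) and $h_0+h_1\sim2h$, this yields
\[
\E\xi=\E\varrho-m\le2x\Big(\frac{\kappa}{z^2}\E[a(1-a)]-\E a\Big)+C\epsilon xh.
\]

We now treat the quadratic term. If $|\xi|<1/2$, then $D\in\{0,1\}$. Thus
\[
D(D-1)\le(1+\epsilon)\xi^2+C_\epsilon\one_{\{|\xi|\ge1/2\}}.
\]
Here $\Pr(|\xi|\ge1/2)\le C(\min(V,1)+xh)$. Furthermore $V\le(1+o(1))N\E a^2$, $m^2=o(Nh)$, and $\varrho^2\le3\epsilon^2x\varrho$ on $\mathcal G$. Therefore
\[
\E[\xi^2;\mathcal G]\le(1+\epsilon)V+\frac C\epsilon\big(\E[\varrho^2;\mathcal G]+m^2\big)\le N\E a^2+C\epsilon Nh.
\]

We insert these estimates in \eqref{eq:taylor} and use $t\to0$:
\[
\frac{P_+-G_{q'}(j)}{b_q(j)}\le-2x\Big(1-\frac\kappa{z^2}\Big)\E[a(1-a)]+C\epsilon xh-\E\omega+o\big(|\theta|+\min(V,1)\big).
\]
Since $\E[a(1-a)]\ge h/3$, the first two terms sum to at most $-cxh$ for small $\epsilon$. Since $\E\omega\ge0$, we may replace it by a small multiple of the right side of \eqref{eq:omega}. The whole expression is then at most $-c(xh+|\theta|)$. Finally $b_q(j)\ge ct$ and $tx\ge1/4$, which proves \eqref{eq:upper}.

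\emph{Step 4: the case $z=\infty$.} The ratio in \eqref{eq:binom} decreases in $k$, and $1/t=o(x)$. Comparison with geometric series therefore gives
\[
\frac{b_q(j)}{G_q(j)}\sim\frac{t}{(q+t)(1-q)},
\]
and the same holds uniformly for binomial parameters between $q$ and $q'$. Let $\lambda=\log(G_q(j)/G_q(j+1))$. Using \eqref{eq:binom}, and \eqref{eq:stationary} when $\tau>0$, we obtain
\[
\lambda\sim\frac t{q(1-q)},\qquad G_q(j)=G_{q'}(j)\,e^{(1+o(1))\lambda\theta}.
\]
As in \cite{Ben}, we use the log-concavity of binomial tails. It gives $G_q(j+D)\le G_q(j)e^{-\lambda D}$, whence
\begin{equation}\label{eq:tilt}
P_+\le G_{q'}(j)\,e^{o(\lambda|\theta|)}\,\E e^{\lambda(\xi-\omega)}.
\end{equation}

Put $s=(1+\epsilon)\lambda$ and $r=k_1/N$. From $\log y\le y-1$ we get
\[
\frac1N\log\E e^{s\Lambda_{k_1}}\le\E_1\big[r(e^{-sa}-1)+sqa\big]+\E_0\big[(1-r)(e^{sa}-1)-s(1-q)a\big].
\]
For small $\epsilon$, both integrands are at most $-c\lambda^2a$ on $[0,2/3]$. Indeed, if $\tau=0$, each of them equals
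\[
\tfrac14\lambda^2a\big(-(1-\epsilon^2)+(1+\epsilon)^2a+o(1)\big).
\]
If $\tau>0$, they differ by at most $(C\epsilon+o(1))a$ from the functions obtained by substituting $q=\bar q$, $r=\bar q+\tau$ and $s=\tau/(\bar q(1-\bar q))$. Those functions are strictly convex in $a$ and vanish at $a=0$. By \eqref{eq:stationary} they also vanish at $a=1$, which gives the bound.

It follows that $\log\E e^{s\Lambda_{k_1}}\le-c\lambda xh$. On the other hand, (c) gives $\lambda\varrho\le CZ^2/N+o(\lambda xh)$. Since $\lambda x\to\infty$, H\"older's inequality and \eqref{eq:Z} imply
\begin{equation}\label{eq:laplace}
\E e^{\lambda\xi}\le e^{-c\lambda xh}.
\end{equation}

Let $c_0>0$ be small. If $xh\ge c_0|\theta|$, then \eqref{eq:laplace} and $\omega\ge0$ give
\begin{equation}\label{eq:laplace2}
\E e^{\lambda(\xi-\omega)}\le e^{-c\lambda(xh+|\theta|)}.
\end{equation}
Suppose that $xh<c_0|\theta|$. Then $\lambda m\le1/2$, so $\Pr(\lambda\xi<-1)\le4\lambda^2V\le Cxh$. As $\lambda$ is bounded, \eqref{eq:omega} gives
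\[
\E e^{\lambda(\xi-\omega)}\le\E e^{\lambda\xi}-c\lambda\E[\omega e^{\lambda\xi}]\le1-c\lambda(\E\omega-Cxh)\le1-c\lambda|\theta|
\]
if $c_0$ is small enough. So \eqref{eq:laplace2} holds in this case too. Together with \eqref{eq:tilt}, it proves \eqref{eq:upper}.

\emph{Step 5: the lower tail.} Let $P_-=\Pr(\mathcal E\cap\mathcal G\cap\{u_T<0\})$. We claim that
\begin{equation}\label{eq:lower}
P_-\le(1-c\delta)\Pr(T_{q'}\le j-2x)+o(\delta M).
\end{equation}
If $\tau=0$, this is \eqref{eq:upper} for $(1-B,1-Y,\Xi)$, with $j$, $\theta$, $q'$ replaced by $N-j+2x$, $-\theta$, $1-q'$. Here we use that $2x$ is an integer.

Let $\tau>0$. By \eqref{eq:lowerrate}, \eqref{eq:M} and Chernoff's bound, for small $\epsilon$,
\[
\Pr\big(T_{q''}\le Nq-(1-\epsilon)x\big)\le e^{-cN}M
\]
for all $q''$ between $q$ and $q'$. On the event defining $P_-$ we have $u_T\le-(1-\epsilon)x$. If in addition $T>j-2x$, then $|u_T|\le x-1/2$, and \eqref{eq:triangle} forces $Z\ge1/2$. Hence
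\[
P_-\le\Pr(T_q\le j-2x)+CNh\,e^{-cN}M.
\]
Between $q$ and $q'$, the derivative of the first term in its parameter is at most $CNe^{-cN}M$ in absolute value. So replacing $q$ by $q'$ changes this term by at most $C|\theta|e^{-cN}M$. As $\Pr(T_{q'}\le j-2x)=o(M)$, the claim \eqref{eq:lower} follows.

Combining \eqref{eq:coin}, \eqref{eq:Z}, \eqref{eq:upper} and \eqref{eq:lower}, we conclude that
\[
\Pr(\mathcal E)\le(1-c\delta)M+o(\delta M)<M.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:hilbert}}\label{sec:hilbert}

It remains to show that a law whose tail probability is at least $M$ must be close to a two-point law. For $z<\infty$ we use two Gaussian inequalities. Let $Z_1,Z_2,\dots$ be independent standard normal variables, and put $\Psi(u)=\Pr(|Z_1|\le u)$.

\begin{Lem}\label{lem:cited}
Let $Q=\sum_{i\le n}\lambda_iZ_i^2$, with $\lambda_i\ge0$ and $0<\sum\lambda_i\le1$, and let $F$ be its distribution function.
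\begin{enumerate}[(i)]
\item \textup{(Sz\'ekely and Bakirov \cite{SB})} $F(u^2)\ge\Psi(u)$ for $u\ge z_*$.
\item \textup{(Lata\l a and Oleszkiewicz \cite{LO}, applied to ellipsoids)} $F(s^2u^2)\le\Psi\big(s\Psi^{-1}(F(u^2))\big)$ for $u>0$ and $0\le s\le1$.
\end{enumerate}
\end{Lem}

We need the case of equality in (i), including infinite sums.

\begin{Lem}\label{lem:strict}
Let $Q=\lambda_0+\sum_{i\ge1}\lambda_iZ_i^2$, where all $\lambda_i\ge0$, $\lambda_1\ge\lambda_2\ge\cdots$ and $\sum_{i\ge0}\lambda_i\le1$. If $\Pr(Q\ge z^2)\ge1-\Psi(z)$ for some finite $z>z_*$, then $\lambda_1=1$.
\end{Lem}

\begin{proof}
As $z>1$, we have $\lambda_1>0$, so the distribution function $F$ of $Q$ is continuous. Truncating the sum and replacing $\lambda_0$ by $\lambda_0\chi_n^2/n$ shows that Lemma \ref{lem:cited} extends to $Q$. Its two parts and the hypothesis give $F(u^2)=\Psi(u)$ for $z_*\le u\le z$.

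We check that $F$ is analytic on $(\lambda_0,\infty)$. By Laplace inversion, for $y>0$,
\[
\int_0^yF(\lambda_0+s)\,ds=\frac1{2\pi i}\int_{1+i\R}\frac{e^{wy}}{w^2}\prod_{k\ge1}(1+2\lambda_kw)^{-1/2}\,dw.
\]
In the sector $|\arg w|\le3\pi/4$ we have $|1+w|\ge\max(1-|\mathrm{Re}\,w|,2^{-1/2})$. The modulus of the product is therefore at most
\[
\exp\Big(C\sum_{k\ge1}\min(\lambda_k|\mathrm{Re}\,w|,1)\Big)\le C_\epsilon e^{\epsilon|\mathrm{Re}\,w|}
\]
for every $\epsilon>0$. We may thus move the contour to the rays $1+e^{\pm3\pi i/4}\R_+$. The resulting integral is analytic in $y>0$.

Consequently $F(u^2)=\Psi(u)$ for all $u>1$. This gives $\E e^{Q/2}=\infty$, which forces $\lambda_1=1$.
\end{proof}

For $z=\infty$ we reduce to real variables and use the following lemma.

\begin{Lem}\label{lem:scalar}
Assume \eqref{eq:regime} with $z=\infty$. Let $Y_i$ be i.i.d.\ copies of $Y\in[0,1]$ such that
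\[
\Pr\Big(\sum_{i=1}^N(Y_i-\E Y)\ge(1-o(1))x\Big)\ge Me^{-o(Nt^2)}.
\]
Then, along a subsequence, $Y\Rightarrow\mathrm{Ber}(\bar q)$ with $\bar q$ critical.
\end{Lem}

\begin{proof}
If $\tau=0$, Bernstein's inequality and \eqref{eq:M} give $\Var Y\to1/4$, and the claim follows.

Let $\tau>0$. Pass to a subsequence with $Y\Rightarrow\bar Y$, and let $\bar q=\E\bar Y$ and $\bar B\sim\mathrm{Ber}(\bar q)$. Convexity, Chernoff's bound and \eqref{eq:M} give, for all $s\ge0$,
\[
s\tau-\log\E e^{s(\bar B-\bar q)}\le s\tau-\log\E e^{s(\bar Y-\bar q)}\le I(\tau).
\]
The supremum of the left side is $H(\bar q+\tau|\bar q)$, so $\bar q$ is critical. In particular $0<\bar q<1-\tau$, and the supremum is attained at some $s>0$. At this $s$ the first inequality is an equality. By strict convexity of the exponential, $\bar Y\in\{0,1\}$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hilbert}]
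Antipodal two-point laws attain $M_N(t)$. If (i) is false, there is a sequence satisfying \eqref{eq:regime} with $z>z_*$ such that $X=X_1$ is not carried by two antipodal points of norm $1/2$, and
\[
\Pr(\|S\|\ge x)\ge M,\qquad S=\sum_{i=1}^N(X_i-\E X).
\]
We may take the space to be infinite-dimensional. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $4\,\mathrm{Cov}(X)$, so that $\sum\mu_i\le1$ and $\mu_n\le1/n$. Let $\Pi_n$ be the projection onto the first $n$ eigenvectors. We claim that, along a subsequence, there are unit vectors $e'$ with
\begin{equation}\label{eq:near}
\tfrac12+\langle X,e'\rangle\Rightarrow\mathrm{Ber}(\bar q),\qquad\bar q\text{ critical}.
\end{equation}

Suppose first that $z<\infty$. We may assume that $\mu_i\to\lambda_i$ for $i\ge1$, and that $\sum\mu_i\to\lambda_0+\sum_{i\ge1}\lambda_i$ with $\lambda_0\ge0$. By the central limit theorem, $4\|\Pi_nS\|^2/N\Rightarrow\sum_{i=1}^n\lambda_iZ_i^2$. The remainder $4\|S-\Pi_nS\|^2/N$ has mean $\sum_{i>n}\mu_i$ and variance at most
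\[
2\sum_{i>n}\mu_i^2+\frac{16}N\le\frac2n+\frac{16}N.
\]
Hence $4\|S\|^2/N$ converges in law to the variable $Q$ of Lemma \ref{lem:strict}. That lemma and \eqref{eq:M} give $\mu_1\to1$. So \eqref{eq:near} holds for the first eigenvector, with $\bar q=1/2$.

Now let $z=\infty$, and put $Z'=\|S-\Pi_nS\|$. Bousquet's form \cite{Bou} of Talagrand's inequality implies the following. If $Z'$ is the norm of a sum of $N$ i.i.d.\ centred vectors of norm at most one, with variance at most $\sigma^2$ in every direction, then
\[
\Pr(Z'\ge\E Z'+u)\le\exp\Big(-\frac u2\log\Big(1+\frac u{N\sigma^2+2\E Z'}\Big)\Big)\qquad(u>0).
\]
Here $\sigma^2\le1/(4n)$ and $\E Z'\le\sqrt N/2=o(x)$. For fixed $\gamma>0$ and $n$, concavity of the logarithm gives
\[
\Pr(Z'\ge\gamma x)\le\exp\big(-\tfrac14\gamma Nt^2\log(1+\gamma n/2)\big).
\]
This is at most $M/2$ if $n=n(\gamma)$ is large. A union bound over a finite net of the unit sphere in the range of $\Pi_n$ then produces a unit vector $e'$ with
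\[
\Pr\big(\langle S,e'\rangle\ge(1-2\gamma)x\big)\ge M/C_\gamma .
\]
Letting $\gamma\to0$ slowly and applying Lemma \ref{lem:scalar}, we obtain \eqref{eq:near}.

We next correct the direction $e'$. Let $B=\one_{\{\langle X,e'\rangle>0\}}$ and $w=\E[X|B=1]-\E[X|B=0]$. Then $\|w\|\le1$ and $\langle w,e'\rangle\to1$. So $e=w/\|w\|$ satisfies $\|e-e'\|\to0$. Put
\[
Y=\tfrac12+\langle X,e\rangle,\qquad\Xi=X-\langle X,e\rangle e.
\]
Then $|Y-B|\le1/2+o(1)$, $h\to0$, $\|\Xi\|^2\le Y(1-Y)$ and $\Delta=0$. Also $h>0$, since otherwise $X=\pm e/2$ almost surely. Proposition \ref{prop:local}, with $\kappa=1$, gives $\Pr(\|S\|\ge x)<M$. This contradiction proves (i).

For (ii), map $y\in[0,1]$ to $\one_{[y,1]}-\frac12\in L_2([0,1])$. These vectors have norm $1/2$, and only the images of $0$ and $1$ are antipodal. In terms of distribution functions,
\[
\W_p^p(\hat\P_N,\P)\le\W_1(\hat\P_N,\P)=\|F_{\hat\P_N}-F_\P\|_{L_1}\le\|F_{\hat\P_N}-F_\P\|_{L_2}.
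\]
So (ii) follows from (i).

Finally, let $X$ be uniform on a circle of radius $1/2$, and let $2\sqrt Nt\to z\in(0,z_*)$. Then $\Pr(\|S\|\ge Nt)\to e^{-z^2}$, while $M_N(t)\to2-2\Phi(z)<e^{-z^2}$. So $z_*$ is optimal.
\end{proof}

\section{Proof of Theorem \ref{thm:polytope}}\label{sec:polytope}

Until the proof of part (ii) we make the assumptions of Theorem \ref{thm:polytope}(i). Constants may depend on $K$, the norm and $p$.

\subsection{Geometry and potentials}
By \eqref{eq:thales}, each point of $K$ has at most one \emph{partner}, meaning a point of $K$ at distance one. If one end of a diameter were the midpoint of a non-trivial segment in $K$, then both ends of that segment would be partners of the other end. So diameters join vertices, and there are finitely many of them.

If a continuous convex function $F$ on a polytope has a finite set $\mathcal V$ of maximisers, then
\begin{equation}\label{eq:sharp}
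\max F-F\ge c\dist(\cdot,\mathcal V).
\end{equation}
Indeed, near $v\in\mathcal V$ the polytope coincides with a cone. Each nearby point thus lies on a segment from $v$ to a point of the polytope at a fixed small distance from $v$. Convexity along this segment gives \eqref{eq:sharp} near $v$, and compactness gives it elsewhere.

We call $(\phi,\psi)$ a \emph{pair of potentials} if $\psi$ is continuous on $K$, $\min\psi=0$ and
\[
\phi(y)=\min_{w\in K}\big(\psi(w)+\|y-w\|^p\big).
\]
Then $0\le\phi\le1$, $\phi$ is $p$-Lipschitz, and
\begin{equation}\label{eq:osc}
\phi(y)-\phi(y')\le\max_{w\in K}\big(\|y-w\|^p-\|y'-w\|^p\big).
\end{equation}
The right side equals one only if $(y,y')$ is a diameter. By Kantorovich duality, $\W_p^p(\tilde\P,\P)$ is the maximum of $\int\phi\,d\tilde\P-\int\psi\,d\P$ over pairs of potentials. Write $\sigma=\tilde\P-\P$ and $\sigma(g)=\int g\,d\sigma$. For an optimal pair,
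\begin{equation}\label{eq:sandwich}
\W_p^p(\tilde\P,\P)\le\sigma(g)\qquad\text{whenever }\phi\le g\le\psi .
\end{equation}

We construct such functions $g$ on nested partitions. This is the dual form of the multiscale couplings of \cite{DSS,FG}. Given a finite non-empty set $\mathcal V\subset K$, split $K$ into the Voronoi regions of $\mathcal V$. Cut the region of $v$ by the grid of half-open cubes of side $3^{-n}$ in which $v$ is the centre of a cube. This defines nested partitions $\mathcal A_n$, $n\ge1$, with at most $C3^{nd}$ cells. The cell $A_n(v)$ containing $v$ contains all points of $K$ within distance $c3^{-n}$ of $v$. Choose $\delta_n=C3^{-np}$ so that $\mathrm{diam}(A)^p\le\delta_n$ for $A\in\mathcal A_n$. The interval
\[
J_A=\Big[\sup_A\phi-\delta_n,\ \inf_A\psi\Big]
\]
is then non-empty.

\begin{Lem}\label{lem:insert}
Let $A\in\mathcal A_n$ and $g_A\in J_A$. There are coefficients $c_{A'}\in[0,\delta_{m-1}]$, $A'\in\mathcal A_m$, such that
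\[
g=g_A+\sum_{m>n}\ \sum_{A'\in\mathcal A_m,\,A'\subset A}c_{A'}\one_{A'}
\]
satisfies $\phi\le g\le\psi$ on $A$.
\end{Lem}

\begin{proof}
If $A'\in\mathcal A_m$ has parent $A''$, put $g_{A'}=\max(g_{A''},\sup_{A'}\phi-\delta_m)$. By induction, $g_{A'}\in J_{A'}$ and $c_{A'}:=g_{A'}-g_{A''}\in[0,\delta_{m-1}]$. Now let $m\to\infty$.
\end{proof}

\subsection{A Hilbert norm adapted to a diameter}
The next proposition bounds the transport cost by a Hilbert norm, without any loss for measures carried by a given diameter.

\begin{Prop}\label{prop:embed}
Let $(x_0,x_1)$ be a diameter. There are a continuous function $\ell:K\to[0,1]$, with $\ell^{-1}(0)=\{x_0\}$ and $\ell^{-1}(1)=\{x_1\}$, and a Borel map $\Xi$ from $K$ to a separable Hilbert space, such that
\begin{equation}\label{eq:diag}
\|\Xi\|^2\le C\big(\ell(1-\ell)\big)^{2-1/p}
\end{equation}
and, for all $\P,\tilde\P\in\mathfrak P(K)$,
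\begin{equation}\label{eq:embed}
\W_p^p(\tilde\P,\P)\le\big(\sigma(\ell)^2+\|\sigma(\Xi)\|^2\big)^{1/2}.
\end{equation}
\end{Prop}

\begin{proof}
\emph{Step 1: the function $\ell$.} Put $s_i(y)=\|y-x_i\|$, $s=\min(s_0,s_1)$ and $\Theta=1-s_0^p-s_1^p$. The set $\mathcal V=\{\Theta=0\}$ is finite and contains $x_0$ and $x_1$, which we call the \emph{poles}. By \eqref{eq:sharp}, $c\dist(\cdot,\mathcal V)\le\Theta\le Cs$. Define $\ell$ by either of the equivalent formulas
\[
\ell=s_0^p+\frac{s_0^{p-1}\,\Theta}{s_0^{p-1}+s_1^{p-1}},\qquad1-\ell=s_1^p+\frac{s_1^{p-1}\,\Theta}{s_0^{p-1}+s_1^{p-1}}.
\]
Since $s_0+s_1\ge1$,
\begin{equation}\label{eq:ell}
s_0^p+cs_0^{p-1}\dist(\cdot,\mathcal V)\le\ell\le Cs_0^p,
\end{equation}
and the same holds for $1-\ell$ and $s_1$. In particular $\ell(1-\ell)$ is comparable to $s^p$. Away from the poles, $\ell$ is Lipschitz.

\emph{Step 2: the map $\Xi$.} We use the partitions built from $\mathcal V$, regarding cells of different levels as distinct. Fix $0<\gamma<\min(1,2p-d)$. For $A\in\mathcal A_n$ put
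\[
\rho_A=3^{-n}+\inf_As,\qquad w_A=3^{-n\gamma}\rho_A^{2p-1-\gamma}.
\]
Let $(f_\iota)$ be the countable family consisting of the functions
\[
f_A=\sqrt{w_A}\,\one_A\quad(A\in\mathcal A_n),\qquad f_{v,n}=3^{n/2}(\ell-\ell(v))\one_{A_n(v)}\quad(v\in\mathcal V),
\]
for $n\ge1$. For any function $f$ put $\tilde f=f-f(x_0)(1-\ell)-f(x_1)\ell$, and define $\Xi=(\tilde f_\iota)_\iota$. To prove \eqref{eq:diag}, we show that $\sum_\iota\tilde f_\iota(y)^2\le Cs^{2p-1}$, where $s=s(y)$.

If $3^{-n}\ge Cs$, then $y$ lies in the same cell of $\mathcal A_n$ as its nearest pole. Only the two cells containing a pole contribute to $\sum_{A\in\mathcal A_n}\tilde f_A(y)^2$, and each gives at most $C3^{-n(2p-1)}s^{2p}$. At each of the other levels at most three cells contribute, and each gives at most $C3^{-n\gamma}s^{2p-1-\gamma}$. Summing over $n$ gives at most $Cs^{2p-1}$.

The functions $f_{v,n}$ vanish at both poles, and
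\[
\sum_nf_{v,n}(y)^2\le C\,\frac{(\ell(y)-\ell(v))^2}{\|y-v\|}
\]
for $y\ne v$ in the region of $v$. If $v$ is a pole, this is at most $Cs^{2p-1}$. Otherwise it is bounded, and $s\ge c$. This proves \eqref{eq:diag}.

We also record two sums. At most $C3^{(m-i)d}$ cells $A\in\mathcal A_m$ have $\rho_A\in[3^{-i},3^{1-i})$, where $0\le i\le m$. For each of them, $3^{-2mp}/w_A\le3^{-i}3^{-(m-i)(2p-\gamma)}$. Since $2p-\gamma>d$,
\begin{equation}\label{eq:sum1}
\sum_{m\ge1}\ \sum_{A\in\mathcal A_m,\,\rho_A\le r}\frac{3^{-2mp}}{w_A}\le Cr\qquad(0<r\le2).
\end{equation}
Moreover, for all $v\in\mathcal V$,
\begin{equation}\label{eq:sum2}
\sum_{m>n}\ \sum_{A\in\mathcal A_m,\,A\subset A_n(v)}\frac{3^{-2mp}}{w_A}\le C3^{-n}.
\end{equation}
For a pole this follows from \eqref{eq:sum1}. For other $v$ we have $\rho_A\ge c$, and the sum is at most $C3^{-n(2p-\gamma)}$.

\emph{Step 3: reduction.} We shall show that for every pair of potentials there is a function $g=b\ell+\sum_\iota c_\iota f_\iota$, the series converging pointwise, such that
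\begin{equation}\label{eq:goal}
\phi\le g\le\psi,\qquad\sum_\iota c_\iota^2\le C_0(1-\beta^2),\qquad\text{where }\beta=g(x_1)-g(x_0).
\end{equation}
Here $C_0$ does not depend on the pair. Since $\tilde\ell=0$, we then have $g=g(x_0)+\beta\ell+\sum c_\iota\tilde f_\iota$. By the Cauchy--Schwarz inequality,
\[
\sigma(g)\le|\beta|\,|\sigma(\ell)|+\sqrt{C_0(1-\beta^2)}\,\|\sigma(\Xi)\|\le\big(\sigma(\ell)^2+C_0\|\sigma(\Xi)\|^2\big)^{1/2}.
\]
In view of \eqref{eq:sandwich}, this gives \eqref{eq:embed} after multiplying $\Xi$ by $\sqrt{C_0}$.

Let $\eta_0>0$ be a small constant, determined in Step 4. Suppose first that $|\phi(x_1)-\phi(x_0)|\le1-\eta_0$. Apply Lemma \ref{lem:insert} on every cell of $\mathcal A_n$, with $g_A=\sup_A\phi-\delta_n$. For a fixed large $n=n(\eta_0)$ we get $|g-\phi|\le\eta_0/4$, so $|\beta|\le1-\eta_0/2$. The sum $\sum c_\iota^2$ is bounded by \eqref{eq:sum1}. So \eqref{eq:goal} holds, with $b=0$.

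\emph{Step 4: potentials that nearly separate the poles.} By symmetry, it remains to treat the case $\phi(x_1)-\phi(x_0)>1-\eta_0$. Choose $y_0,y_1\in K$ with
\[
\psi(y_0)=0,\qquad\phi(y_1)=\max\phi=:b=1-\eta .
\]
Then $0\le\eta<\eta_0$ and $\|y_1-y_0\|^p\ge1-\eta$. By \eqref{eq:sharp} on $K\times K$, the pair $(y_0,y_1)$ is within $C\eta$ of a diameter. Also $\|x_1-y_0\|^p\ge\phi(x_1)>1-\eta_0$, and $x_0$ is the only partner of $x_1$. So this diameter is $(x_0,x_1)$ if $\eta_0$ is small. Consequently
\begin{equation}\label{eq:barrier}
\phi\le(s_0+C\eta)^p,\qquad b-\psi\le(s_1+C\eta)^p .
\end{equation}
If $\eta=0$, take $g=\ell$.

Let $\eta>0$. Where $s_0\ge\eta$, we get from \eqref{eq:ell} and \eqref{eq:barrier} that
\[
b\ell-\phi\ge s_0^{p-1}\big(c\dist(\cdot,\mathcal V)-C\eta\big).
\]
The same bound holds for $\psi-b\ell$, with $s_1$ in place of $s_0$. We can therefore choose $n$, with $3^{-n}$ comparable to $\eta$, so that $y_i\in A_n(x_i)$ for $i=0,1$ and
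\[
\phi\le b\ell\le\psi\qquad\text{outside }\bigcup_{v\in\mathcal V}A_n(v).
\]
Put $g=b\ell$ outside these cells. On $A_n(v)$ define $g$ by Lemma \ref{lem:insert}, starting from a value $g_v\in J_{A_n(v)}$. At the poles take $g_{x_0}=0$ and $g_{x_1}=b-\delta_n$. For the other $v$ we have $\ell(v)=s_0(v)^p=1-s_1(v)^p$, so \eqref{eq:barrier} allows us to take $|g_v-b\ell(v)|\le C3^{-n}$.

Then $\phi\le g\le\psi$, and
\[
g-b\ell=\sum_{v\in\mathcal V}\bigg(\frac{g_v-b\ell(v)}{\sqrt{w_{A_n(v)}}}\,f_{A_n(v)}-b\,3^{-n/2}f_{v,n}+\sum_{m>n}\ \sum_{\substack{A\in\mathcal A_m\\A\subset A_n(v)}}\frac{c_A}{\sqrt{w_A}}\,f_A\bigg).
\]
The square of the first coefficient is at most $C3^{-2np}3^{n(2p-1)}$ at a pole, and at most $C3^{-n(2-\gamma)}$ otherwise. With \eqref{eq:sum2} we obtain $\sum c_\iota^2\le C3^{-n}\le C\eta$. Finally $\beta=b+O(\eta^p)$. As $p>1$, this lies in $[0,1-\eta/2]$ if $\eta_0$ is small. This proves \eqref{eq:goal}.
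\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:polytope}(i)]
If the statement is false, there is a sequence satisfying \eqref{eq:regime} with $z=\infty$ such that $\P$ is not carried by a diameter, and
\[
\P^\otimes\big(\W_p^p(\hat\P_N,\P)\ge t\big)\ge M.
\]
Let $X\sim\P$ and $\sigma=\hat\P_N-\P$. Use the partitions $\mathcal A_n$ built from any fixed set $\mathcal V$. For a potential $\phi$, let $\phi_n$ equal $\sup_A\phi$ on each $A\in\mathcal A_n$. Lemma \ref{lem:insert} and \eqref{eq:sandwich} give
\[
\W_p^p(\hat\P_N,\P)\le\sup_\phi\sigma(\phi_n)+U_n,\qquad U_n=\sum_{m>n}\delta_{m-1}\sum_{A\in\mathcal A_m}|\sigma(A)|.
\]
We have $\E U_n\le C\sum_m3^{-mp}\sqrt{3^{md}/N}=o(t)$. Changing one observation changes $U_n$ by at most $C3^{-np}/N$. Fix $\gamma>0$. By the bounded differences inequality,
\[
\P^\otimes(U_n\ge\gamma t)\le\exp(-c\gamma^23^{2np}Nt^2)\le M/2
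\]
if $n=n(\gamma)$ is large. We also take $n$ so large that $|\phi_n-\phi|\le\gamma$ for all $\phi$.

The functions $\phi_n$ form a bounded subset of a finite-dimensional space. They therefore lie in the convex hull of finitely many functions $f$, each uniformly within $2\gamma$ of some potential $\phi$. By a union bound, one of these satisfies
\[
\P^\otimes\big(\sigma(f)\ge(1-\gamma)t\big)\ge M/C_\gamma .
\]
Let $\gamma\to0$ slowly and apply Lemma \ref{lem:scalar} to $(f(X)+2\gamma)/(1+4\gamma)$. Along a subsequence we obtain potentials with $\phi(X)\Rightarrow\mathrm{Ber}(\bar q)$, where $\bar q$ is critical.

We may assume that $\phi\to\bar\phi$ uniformly and that $\P\Rightarrow\bar\P$. Then $\bar\P$ gives mass $1-\bar q$ to $\{\bar\phi=0\}$ and mass $\bar q$ to $\{\bar\phi=1\}$. By \eqref{eq:osc}, each point of one set is a partner of each point of the other. Hence $\bar\P=(1-\bar q)\delta_{x_0}+\bar q\delta_{x_1}$ for a diameter $(x_0,x_1)$.

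Take $\ell$ and $\Xi$ from Proposition \ref{prop:embed} for this diameter, and put $Y=\ell(X)$ and $B=\one_{\{Y>1/2\}}$. We apply Proposition \ref{prop:local} to $(B,Y,\Xi(X))$. Condition (a) holds since $\ell$ is continuous and $\P$ is not carried by $\{x_0,x_1\}$. Condition (b) follows from \eqref{eq:diag}, as $z=\infty$. By \eqref{eq:diag} and Jensen's inequality,
\[
\|\Delta\|^2\le C\big(\E a^{1-1/(2p)}\big)^2\le Ch^{2-1/p}=o(h),
\]
which is (c). By \eqref{eq:embed}, $\P^\otimes(\W_p^p(\hat\P_N,\P)\ge t)<M$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytope}(ii)]
Here $M_N(t)\to2-2\Phi(z)<1$. Let $p<d/2$ and let $\P$ be uniform on $K$. Any $N$ balls of radius $cN^{-1/d}$ miss half the mass of $\P$. So for large $N$ we have $\W_p^p(\hat\P_N,\P)\ge cN^{-p/d}\ge t$ with probability one.

Now let \eqref{eq:thales} fail at $(x_0,x_1,y)$, and put
\[
\gamma=\tfrac12\big(\|y-x_0\|^p+\|y-x_1\|^p-1\big)>0.
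\]
Let $\P$ have mass $m$ at $y$ and mass $(1-m)/2$ at each of $x_0$ and $x_1$. Define $f(x_0)=0$, $f(x_1)=1$ and $f(y)=\|y-x_0\|^p-\gamma$. On these three points, each of the four functions $g=\pm f\pm\gamma\one_{\{y\}}$ satisfies $g(w)-g(w')\le\|w-w'\|^p$. Thus
\[
\W_p^p(\hat\P_N,\P)\ge|\sigma(f)|+\gamma|\sigma(\{y\})|.
\]
The pair $\sqrt N(\sigma(f),\sigma(\{y\}))$ converges to a centred Gaussian pair $(\Gamma_1,\Gamma_2)$. Its variances are $1/4-O(m)$ and $m(1-m)$, and its correlation is $O(\sqrt m)$. The lower limit of \eqref{eq:problem} is therefore at least
\begin{multline*}
\Pr\big(|\Gamma_1|>\tfrac z2\big)+\Pr\big(\tfrac z2-\gamma\sqrt m<|\Gamma_1|\le\tfrac z2,\ |\Gamma_2|\ge\sqrt m\big)\\
\ge2-2\Phi(z)-Cm+c\sqrt m .
\end{multline*}
For small $m$ this exceeds $2-2\Phi(z)$.
\end{proof}

\section{Applications \& outlook}\label{sec:applications}

In the ranges of Theorems \ref{thm:hilbert}(ii) and \ref{thm:polytope}(i), the region $\{\P':\W_p^p(\hat\P_N,\P')<t\}$ has worst-case coverage exactly $1-M_N(t)$. It also follows that the asymptotic radius of \cite{CTW} becomes valid at finite $N$, and in all our settings, after a continuity correction.

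\begin{Theorem}\label{thm:conf}
For $\alpha\in(0,1)$ let
\[
r=\frac{\Phi^{-1}(\frac{1+\alpha}2)}{2\sqrt N}+\frac3{2N},
\]
and suppose that $r\le0.99$.
\begin{enumerate}[(i)]
\item There is a universal $N_0$ such that, for $N\ge N_0$ and $\alpha\ge0.79$, each of the two distances in Theorem \ref{thm:hilbert} is less than $r$ with probability at least $\alpha$.
\item Under the assumptions of Theorem \ref{thm:polytope}(i), there is $\alpha_0<1$ such that $\P^\otimes(\W_p^p(\hat\P_N,\P)<r)\ge\alpha$ for all $\alpha\ge\alpha_0$ and all $\P\in\mathfrak P(K)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Zubkov and Serov \cite{ZS} proved that
\[
\Pr(T_q\ge k+1)\le1-\Phi\big(\sqrt{2NH(k/N|q)}\big)
\]
for integers $Nq<k<N$. By Pinsker's inequality and symmetry,
\[
M_N(t)\le2-2\Phi\big(2\sqrt N(t-1/N)\big)\qquad(t>1/N).
\]
Let $t$ be the multiple of $1/(2N)$ in $[r-\frac1{2N},r)$. Then $M_N(t)\le1-\alpha$. Since $\Phi^{-1}(0.895)>1.25>z_*+0.01$, Theorem \ref{thm:hilbert} gives (i). Theorem \ref{thm:polytope} gives (ii).
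\end{proof}

\begin{Example}
Let $k$ be a measurable positive definite kernel with $k(y,y)\le1$ and a separable reproducing kernel Hilbert space. Take $X_i=k(Y_i,\cdot)/2$ with $Y_i\sim\P$. Under the conditions of Theorem \ref{thm:conf}(i), the maximum mean discrepancy between $\hat\P_N$ and $\P$ is less than
\[
\frac{\Phi^{-1}(\frac{1+\alpha}2)}{\sqrt N}+\frac3N
\]
with probability at least $\alpha$. This holds for every such kernel and every $\P$.
\end{Example}

The next example shows that the identities fail just above the lattice points.

\begin{Example}\label{ex:lattice}
Fix $z>0$, let $N$ be large, and let $x=Nt\in\frac12\N$ with $t\sim z/(2\sqrt N)$. Put
\[
M^+=\lim_{t'\downarrow t}M_N(t')=\sup_q\Pr(|T_q-Nq|>x).
\]
Between consecutive values of $q$ with $Nq+x\in\Z$, the set of integers $k$ with $|k-Nq|\le x$ is a fixed interval. Its binomial probability is unimodal in $q$, so the supremum is approached at one of these values. Exchanging $q$ and $1-q$ if necessary, we find
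\[
M^+=\Pr(T_q-Nq\ge x)+\Pr(T_q-Nq\le-x-1)
\]
for some $q$ with $Nq+x\in\Z$. By the central limit theorem, $q\to1/2$.

For small $\gamma>0$, let $\P$ have mass $q/2$ at $0$, mass $q/2-2\gamma t$ at $\gamma$, and the remaining mass at $1$. Let $T'$ and $T$ count the observations in $\{0\}$ and in $\{0,\gamma\}$. Then
\[
N\W_1(\hat\P_N,\P)=\gamma\,|T'-Nq/2|+(1-\gamma)\,|T-Nq+2\gamma x|.
\]
This exceeds $x$ if $T-Nq\ge x$ or $T-Nq\le-x-1$. Since $Nq/2>3x$, it also exceeds $x$ if $T-Nq=-x$ and $T'=0$. For fixed $N$, the probability of the last event has a positive limit as $\gamma\downarrow0$. Hence $\P^\otimes(\W_1(\hat\P_N,\P)>t)>M^+$ for small $\gamma$. It follows that \eqref{eq:problem}, at any threshold $t'$ slightly larger than $t$, exceeds $M_N(t')$.
\end{Example}

Several questions are not settled here. For applications, the main one is to find numerical values of $N_0$ and $\alpha_0$. We do not know whether the restriction $t\le1-\epsilon$ is needed, and we have shown that $z_*$ is optimal only in Hilbert space. In $\R^d$ we have not treated the exponent $p=d/2>1$, or bodies such as the Euclidean ball, which has a continuum of diameters.

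\end{document}
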